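# Sharp conditions for bounded level sets and error bounds of penalized natural residual functions on circular and general cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao, Guo, Qi and Chen introduced a penalized natural residual function for the circular cone complementarity problem, and stated that its level sets are bounded for every monotone and strictly feasible problem. We show that this is true if and only if the half-aperture angle is at most $\pi/4$. On a product of two or more circular cones, it is true if and only if every factor is a second-order cone. No other penalty that depends only on the projections onto the cone and its dual, and vanishes on complementary pairs, does better. For an arbitrary proper cone $\mathcal K$, we determine the exact level at which boundedness can be lost. All levels are safe precisely when $\mathcal K$ and every proper face of $\mathcal K^*$ are subdual. An error bound that is uniform over strongly monotone mappings holds precisely when $\mathcal K^*$ is subdual, so the two properties together characterize self-dual cones. Finally, a linear change of variables restores bounded level sets for every proper cone of dimension at most three, but not for every proper cone in any higher dimension.

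**Keywords** Circular cone complementarity problem · Penalized natural residual · Level sets · Error bound · Subdual cone

## 1 Motivation and introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual cone. Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the cone complementarity problem asks for $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

It is called the circular cone complementarity problem (CCCP) when $\mathcal K$ is

$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\tfrac\pi2,\quad n\ge2 .$$

The second-order cone is $\mathcal L_{\pi/4}$. Products of circular cones arise in grasping problems, with one friction cone for each contact [6].

Descent methods for (1) rely on merit functions with bounded level sets; see [3,4]. The natural residual may lack this property even when $F$ is monotone and (1) is strictly feasible. On the nonnegative orthant, Chen, Chen and Kanzow [2] obtained it by adding the product of the positive parts to the Fischer–Burmeister function; see also [13]. Kum and Lim [7] carried this penalty over to symmetric cones and proved a corresponding boundedness result for the penalized natural residual. The cones in these works are all self-dual.

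Miao, Guo, Qi and Chen [10] went beyond self-dual cones. They found a product adapted to $\mathcal L_\theta$ and built from it a penalized natural residual $\phi_p$ that needs no scaling to the second-order cone. They proved that $\phi_p$ is a complementarity function (C-function). Their Theorem 4.1 states that, for every $\theta$, its level sets are bounded under monotonicity and strict feasibility. They also proposed extending their approach to other nonsymmetric cones.

In this paper, we determine how far this penalty can go. For $\phi_p$, the answer is as follows.

| Cone | Bounded level sets for all monotone, strictly feasible problems | Error bound uniform over strongly monotone $F$ |
|---|---|---|
| $\mathcal L_\theta$, $\theta<\pi/4$ | yes, with worst-case growth $\lVert x\rVert$ | no |
| $\mathcal L_{\pi/4}$ | yes, with worst-case growth $\lVert x\rVert^{1/2}$ | yes |
| $\mathcal L_\theta$, $\theta>\pi/4$ | no | yes |
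| $\mathcal L_{\theta_1}\times\dots\times\mathcal L_{\theta_q}$, $q\ge2$ | if and only if all $\theta_i=\pi/4$ | if and only if all $\theta_i\ge\pi/4$ |

In particular, [10, Theorem 4.1] is false for every $\theta>\pi/4$, already for the optimality conditions of a convex quadratic program. The negative entries apply to every C-function obtained by adding to the natural residual a function of the two projections, however fast that function grows.

The yes/no entries follow from results for arbitrary proper cones. Theorem 4.1 computes, from a strictly feasible point, the exact level at which boundedness can be lost. Theorem 4.2 characterizes the cones for which this level is infinite, and Theorem 4.5 characterizes those with a uniform error bound. Theorem 4.6 shows that scaling always restores bounded level sets if $n\le3$, and may fail to do so if $n\ge4$.

Merit functions of other types are known on general cones [8] and on $p$-order cones [9]. Our negative results do not concern functions that penalize $\langle x,F(x)\rangle$ directly, such as those in [10, Sects. 4.2–4.4]. Németh [12] recently characterized subdual cones by the isotonicity of the norm of the projection, with applications to the existence of solutions of (1), and studied how a change of inner product restores subduality. Our criterion for level sets also involves the faces of $\mathcal K^*$, and this part cannot always be restored by such a change. To our knowledge, the characterizations below are new.

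## 2 Preliminaries

In this section, we fix notation and collect the facts about projections and circular cones that we need. Throughout, $\mathcal K$ is a proper cone. A pair $(a,b)$ is *complementary* if $a\in\mathcal K$, $b\in\mathcal K^*$ and $\langle a,b\rangle=0$. A C-function is a mapping $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zeros are exactly these pairs.

With $\Pi$ denoting the Euclidean projection, we write

$$x_+=\Pi_{\mathcal K}(x),\quad x_-=\Pi_{\mathcal K^*}(-x),\qquad y^+=\Pi_{\mathcal K^*}(y),\quad y^-=\Pi_{\mathcal K}(-y).$$

In the notation of [10], $y^+=(-y)_-$ and $y^-=(-y)_+$. Moreau's theorem [11] says that $(x_+,x_-)$ is the unique complementary pair with $x=x_+-x_-$. Likewise, $(y^-,y^+)$ is the unique complementary pair with $y=y^+-y^-$.

The natural residual is the C-function

$$\phi_{\rm NR}(x,y)=x-(x-y)_+=y-(x-y)_- .$$

Pairing the first expression with $x_-$ and the second with $y^-$ gives

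$$\langle\phi_{\rm NR}(x,y),x_-\rangle\le-\|x_-\|^2,\qquad \langle\phi_{\rm NR}(x,y),y^-\rangle\le-\|y^-\|^2. \tag{2}$$

A cone $\mathcal C$ is *subdual* if $\mathcal C\subseteq\mathcal C^*$, that is, if any two of its elements have a nonnegative inner product. For $a\in\mathcal K\setminus\{0\}$, the set $\mathcal K^*\cap a^\perp$ is a proper face of $\mathcal K^*$, and every proper face of $\mathcal K^*$ is contained in a face of this form.

A mapping $F$ is *strongly monotone* with modulus $\rho>0$ if $\langle x-z,F(x)-F(z)\rangle\ge\rho\|x-z\|^2$ for all $x,z$. It is *monotone* if this holds with $\rho=0$. A point $\bar x$ is *strictly feasible* if $\bar x\in\operatorname{int}\mathcal K$ and $F(\bar x)\in\operatorname{int}\mathcal K^*$.

For the circular cone, $\mathcal L_\theta^*=\mathcal L_{\pi/2-\theta}$; see [15]. By the equality case of the Cauchy–Schwarz inequality, two nonzero complementary vectors are positive multiples of

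$$a_\omega=(\cos\theta,\ \sin\theta\,\omega),\qquad b_\omega=(\sin\theta,\ -\cos\theta\,\omega) \tag{3}$$

for a unit vector $\omega\in\mathbb R^{n-1}$. Hence the axis $e=(1,0)$ satisfies

$$e=\cos\theta\,\frac{a}{\|a\|}+\sin\theta\,\frac{b}{\|b\|}\qquad\text{for every complementary pair with } a,b\ne0. \tag{4}$$

Every element of $\mathcal L_\theta$ makes an angle at most $\theta$ with $e$, so

$$\langle z,z'\rangle\ge\|z\|\,\|z'\|\cos2\theta\qquad(z,z'\in\mathcal L_\theta), \tag{5}$$

with equality for $z=a_\omega$ and $z'=a_{-\omega}$.

## 3 Penalized natural residual functions

In this section, we isolate the two properties of a penalty that matter below, verify them for the function of [10], and give a first counterexample.

**Definition 3.1** A function $\Psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ is a *penalized residual* for $\mathcal K$ if it has the following two properties.

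- **(P1)** $\Psi(x,y)\le\|\phi_{\rm NR}(x,y)\|$ whenever $\langle x_+,y^+\rangle=0$.
- **(P2)** There is $c>0$ such that $\max\{\|x_-\|,\|y^-\|\}\le\Psi(x,y)$ and $\langle x_+,y^+\rangle\le c\,\Psi(x,y)$ for all $x,y$.

Such a function vanishes exactly on the complementary pairs. By (2), the function $\|\phi_{\rm NR}(x,y)\|+\langle x_+,y^+\rangle$ is a penalized residual for every proper cone. Our negative results use only (P1), and our positive results use only (P2).

*Remark 3.1* Suppose that $\phi_{\rm NR}(x,y)+h(x_+,y^+)$ is a C-function, where $h$ is an arbitrary mapping. Then $h$ vanishes on complementary pairs, so the norm of this C-function satisfies (P1). The same is true, up to a constant factor, if $\phi_{\rm NR}$ is replaced by any globally Lipschitz C-function. Indeed, $(x-r,y-r)$ is complementary for $r=\phi_{\rm NR}(x,y)$.

For $\mathcal K=\mathcal L_\theta$ and $p>0$, the function of [10] is

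$$\phi_p(x,y)=\phi_{\rm NR}(x,y)+p\,(x_+\bullet y^+),\qquad 
x\bullet y=\begin{bmatrix}\langle x,y\rangle\\ \max\{\tan^2\theta,1\}\,x_1y_2+\max\{\cot^2\theta,1\}\,y_1x_2\end{bmatrix}.$$

On a product of circular cones, we define $\phi_p$ blockwise. The first inequality in (P2) for $\phi_p$ is [10, Lemma 3.2]; we include a short proof for completeness.

**Proposition 3.1** *On a product of $q\ge1$ circular cones, $\|\phi_p\|$ is a penalized residual, with $c=3\sqrt q/p$.*

*Proof* Projections onto a product act blockwise, and a sum of $q$ block norms is at most $\sqrt q$ times the full norm. It therefore suffices to treat $q=1$.

Substituting (3) into the product shows that every complementary pair $(a,b)$ satisfies $a\bullet b=0$ and, for all $z\in\mathbb R^n$,

$$\begin{aligned}\langle a\bullet z,b\rangle&=(1-\max\{\cot^2\theta,1\})\,b_1\langle a,z\rangle,\\ \langle z\bullet b,a\rangle&=(1-\max\{\tan^2\theta,1\})\,a_1\langle z,b\rangle.\end{aligned} \tag{6}$$

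The identity $a\bullet b=0$ gives (P1). Applying (6) to the pairs $(x_+,x_-)$ and $(y^-,y^+)$, we get $\langle x_+\bullet y^+,x_-\rangle\le0$ and $\langle x_+\bullet y^+,y^-\rangle\le0$. Thus (2) also holds for $\phi_p$, and $\max\{\|x_-\|,\|y^-\|\}\le\|\phi_p(x,y)\|$.

Next, let $r=\phi_{\rm NR}(x,y)$, so that $(a,b)=(x-r,y-r)$ is complementary. We claim that

$$\langle e,r\rangle\ge-\|x_-\|-\|y^-\|.$$

If $a=0$ or $b=0$, then $r=x$ or $r=y$, and the claim follows from $e\in\mathcal L_\theta\cap\mathcal L_\theta^*$. Otherwise it follows from (4), because

$$\langle r,a\rangle=\langle y,a\rangle\ge-\|y^-\|\,\|a\|,\qquad \langle r,b\rangle=\langle x,b\rangle\ge-\|x_-\|\,\|b\|.$$

Consequently, $p\langle x_+,y^+\rangle=\langle e,\phi_p(x,y)\rangle-\langle e,r\rangle\le3\|\phi_p(x,y)\|$. □

The next lemma describes two families of pairs on which the penalty vanishes.

**Lemma 3.1** *Suppose that $\Psi$ satisfies* (P1).

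(a) *If $x,u\in\mathcal K$, then $\Psi(x,-u)\le\|u\|$.*

(b) *If $a\in\mathcal K$ (possibly $a=0$) and $b,v\in\mathcal K^*\cap a^\perp$, then $\Psi(a-v,b)\le\|v\|$.*

*Proof* In (a), we have $(-u)^+=0$ and $\phi_{\rm NR}(x,-u)=x-(x+u)=-u$. In (b), Moreau's theorem gives $(a-v)_+=(a-v-b)_+=a$. Hence $\langle(a-v)_+,b^+\rangle=0$ and $\phi_{\rm NR}(a-v,b)=-v$. In both cases, (P1) gives the conclusion. □

**Example 3.1** Let $n=3$ and $\tan\theta=2$. Put $u=(1,-2,0)$ and $g=(2,-1,0)$, which both lie in $\mathcal L_\theta$, and let

$$F(x)=-u+(\langle g,x\rangle-2)\,g .$$

This is the gradient of a convex quadratic function. The point $(2,0,0)$ is strictly feasible, since its image is $(3,0,0)$. For $t\ge0$, the point $x(t)=(1+t,2t,0)$ lies in $\operatorname{int}\mathcal L_\theta$, and $F(x(t))=-u$. Therefore

$$\phi_p\big(x(t),F(x(t))\big)=-u\qquad\text{for all } t\ge0,\ p>0,$$

and the level set of $\|\phi_p(x,F(x))\|$ at level $\sqrt5$ is unbounded.

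Moreover, each $x(t)$ with $t\ge1/p$ is a local minimizer that does not solve the problem. To see this, take $x$ near $x(t)$ and put $y=F(x)=-u+\tau g$, where $\tau=\langle g,x\rangle-2$. Then $x$ and $x-y$ lie in $\mathcal L_\theta$, so $\phi_p(x,y)=y+p\,(x\bullet y^+)$.

If $\tau\le0$, then $y^+=0$ and $\langle\phi_p(x,y),-u\rangle=5-4\tau\ge5$. For small $\tau>0$, write $g=\frac45u+\frac35b$ with $b=(2,1,0)$. The pair $(u,b)$ is complementary, so $y^+=\frac35\tau b$, and (6) gives

$$\langle\phi_p(x,y),-u\rangle=5-4\tau+\tfrac95\,p\tau\langle x,b\rangle\ge5,$$

because $p\langle x(t),b\rangle=p(2+4t)>4$. In both cases, $\|\phi_p(x,y)\|\ge\sqrt5$.

*Remark 3.2* The proof of [10, Theorem 4.1] uses the second assertion of [10, Lemma 4.1], which would give $\langle x(t)_+,F(x(t))^+\rangle\to\infty$. In Example 3.1, this quantity is identically zero. The first assertion of that lemma, on which the other results of [10] under strict feasibility rest, is not affected.

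## 4 Level sets and error bounds of penalized residuals

In this section, we first treat general proper cones and then specialize to circular cones. For given $\Psi$ and $F$, we write

$$\mathcal S_F(\alpha)=\{x\in\mathbb R^n\mid\Psi(x,F(x))\le\alpha\}.$$

We call $\Psi$ *level-bounded* if $\mathcal S_F(\alpha)$ is bounded for every $\alpha\ge0$ and every monotone $F$ with a strictly feasible point.

As in [2,7,10], we compare $x$ with a strictly feasible point. Here we keep all the cross terms, since their signs depend on the cone.

**Lemma 4.1** *Let $F$ be monotone, $y=F(x)$ and $\bar y=F(\bar x)$. Then*

$$\langle x_+,\bar y+y^-\rangle+\langle y^+,\bar x+x_-\rangle\le\langle x_+,y^+\rangle+\langle\bar x+x_-,\bar y+y^-\rangle. \tag{7}$$

*Proof* Expand $\langle x-\bar x,y-\bar y\rangle\ge0$, using $x-\bar x=x_+-(\bar x+x_-)$ and $y-\bar y=y^+-(\bar y+y^-)$. □

### 4.1 The critical level on a proper cone

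For $\bar x\in\operatorname{int}\mathcal K$ and $\bar y\in\operatorname{int}\mathcal K^*$, define

$$\begin{aligned}
\alpha_1&=\inf\{\|u\|\mid u\in\mathcal K,\ \bar y+u\notin\operatorname{int}\mathcal K^*\},\\
\alpha_2&=\inf\{\|v\|\mid a\in\mathcal K\setminus\{0\},\ \ b,v\in\mathcal K^*\cap a^\perp,\ \ b\ne0,\ \ \langle b,\bar x+v\rangle\le0\},
\end{aligned}$$

where $\inf\emptyset=\infty$. We call $\alpha^*(\bar x,\bar y)=\min\{\alpha_1,\alpha_2\}$ the *critical level*. It is positive and does not depend on the penalty.

**Theorem 4.1** *Let $\bar x\in\operatorname{int}\mathcal K$ and $\bar y\in\operatorname{int}\mathcal K^*$.*

(a) *If $\Psi$ satisfies* (P2) *and $\alpha<\alpha^*(\bar x,\bar y)$, then $\mathcal S_F(\alpha)$ is bounded for every monotone $F$ with $F(\bar x)=\bar y$.*

(b) *If $\Psi$ satisfies* (P1) *and $\alpha_1\le\alpha<\infty$, then $\mathcal S_F(\alpha)$ contains a half-line for some $F(x)=\bar y+M(x-\bar x)$ with $M$ symmetric, positive semidefinite and of rank one.*

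(c) *If $\Psi$ satisfies* (P1) *and $\alpha_2<\alpha<\infty$, the same holds with $M$ skew-symmetric and of rank two.*

*Proof* (a) Suppose that $x^k\in\mathcal S_F(\alpha)$ and $\|x^k\|\to\infty$, and put $y^k=F(x^k)$. By (P2),

$$\|x^k_-\|\le\alpha,\qquad\|(y^k)^-\|\le\alpha,\qquad0\le\langle x^k_+,(y^k)^+\rangle\le c\alpha .$$

Thus $\|x^k_+\|\to\infty$, and the right-hand side of (7) stays bounded. Passing to a subsequence, we may assume that

$$x_-^k\to v\in\mathcal K^*,\qquad (y^k)^-\to u\in\mathcal K,\qquad x^k_+/\|x^k_+\|\to a\in\mathcal K .$$

Then $\|u\|,\|v\|\le\alpha$ and $\langle a,v\rangle=0$.

Since $\|u\|<\alpha_1$, we have $\bar y+u\in\operatorname{int}\mathcal K^*$, and so $\langle a,\bar y+u\rangle>0$. The first term on the left of (7) therefore tends to $+\infty$, and the second must tend to $-\infty$. It follows that $\|(y^k)^+\|\to\infty$.

Along a further subsequence, $(y^k)^+/\|(y^k)^+\|$ converges to a unit vector $b\in\mathcal K^*$ with $\langle b,\bar x+v\rangle\le0$. Since $\langle x^k_+,(y^k)^+\rangle$ is bounded, we also have $\langle a,b\rangle=0$. The definition of $\alpha_2$ now gives $\|v\|\ge\alpha_2>\alpha$, a contradiction.

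(b) The set defining $\alpha_1$ is closed, so the infimum is attained at some $u\ne0$. By minimality, $\bar y+su\in\operatorname{int}\mathcal K^*$ for $0\le s<1$. Hence $g=\bar y+u$ lies on the boundary of $\mathcal K^*$, and $\langle d,g\rangle=0$ for some $d\in\mathcal K\setminus\{0\}$. Also $g\ne0$, because $\langle g,u\rangle>0$.

Choose $\varepsilon>0$ with $\bar x-\varepsilon g\in\mathcal K$, and let $M=gg^T/(\varepsilon\|g\|^2)$. For $t\ge0$, the point $\bar x-\varepsilon g+td$ lies in $\mathcal K$, and its image under $F$ is $\bar y-g=-u$. By Lemma 3.1(a), this point belongs to $\mathcal S_F(\alpha)$.

(c) Choose $a,b,v$ as in the definition of $\alpha_2$, with $\|v\|<\alpha$. Since $\langle b,\bar x\rangle>0$, we have $\langle b,v\rangle<0$. After multiplying $v$ by a number slightly larger than one, we may assume that

$$\beta:=-\langle b,\bar x+v\rangle>0,\qquad\|v\|<\alpha .$$

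Let $M=(b\bar y^T-\bar yb^T)/\beta$. This matrix has rank two, since $\langle a,b\rangle=0<\langle a,\bar y\rangle$. A direct computation gives

$$F(ta-v)=\frac{t\langle\bar y,a\rangle-\langle\bar y,\bar x+v\rangle}{\beta}\;b .$$

For all large $t$, the coefficient of $b$ is positive, and Lemma 3.1(b) gives $ta-v\in\mathcal S_F(\alpha)$. □

It remains to decide when the critical level is infinite.

**Definition 4.1** A proper cone $\mathcal K$ is *admissible* if $\mathcal K$ and every proper face of $\mathcal K^*$ are subdual.

**Theorem 4.2** *Let $\mathcal K$ be a proper cone.*

(a) *If $\mathcal K$ is admissible, then every $\Psi$ satisfying* (P2) *is level-bounded.*

(b) *If $\mathcal K$ is not admissible and $\Psi$ satisfies* (P1), *then for every $\alpha>0$ there is a monotone affine $F$ with a strictly feasible point such that $\mathcal S_F(\alpha)$ is unbounded.*

*Proof* Fix $\bar x\in\operatorname{int}\mathcal K$ and $\bar y\in\operatorname{int}\mathcal K^*$. If $\mathcal K\subseteq\mathcal K^*$, then $\bar y+\mathcal K\subseteq\operatorname{int}\mathcal K^*$, so $\alpha_1=\infty$. If instead $\langle d,u\rangle<0$ for some $d,u\in\mathcal K$, then $\bar y+tu\notin\mathcal K^*$ for large $t$, so $\alpha_1<\infty$.

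If all proper faces of $\mathcal K^*$ are subdual, then $\langle b,\bar x+v\rangle\ge\langle b,\bar x\rangle>0$ whenever $b\ne0$ and $v$ lie in a common proper face. In that case $\alpha_2=\infty$. If some proper face contains $b,v$ with $\langle b,v\rangle<0$, then $\langle b,\bar x+tv\rangle\le0$ for large $t$, so $\alpha_2<\infty$.

Thus $\alpha^*(\bar x,\bar y)=\infty$ exactly when $\mathcal K$ is admissible. Both assertions now follow from Theorem 4.1 and the identity $\alpha^*(\lambda\bar x,\lambda\bar y)=\lambda\alpha^*(\bar x,\bar y)$ for $\lambda>0$. □

*Remark 4.1* For $n\ge3$ and $1<s<\infty$, the dual of the cone $\{x\mid\|x_2\|_s\le x_1\}$ has only rays as nonzero proper faces. This cone is therefore admissible exactly when it is subdual, that is, when $s\le2$. For a polyhedral cone, the condition on faces says that any two facets with a common nonzero point have inner normals with a nonnegative inner product.

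### 4.2 Circular cones and their products

For circular cones, the critical level has a closed form. Superscripts denote blocks, and a minimum over an empty set is $\infty$.

**Theorem 4.3** *Let $\mathcal K=\mathcal L_{\theta_1}\times\dots\times\mathcal L_{\theta_q}$, $\bar x\in\operatorname{int}\mathcal K$ and $\bar y\in\operatorname{int}\mathcal K^*$. Then*

$$\alpha_1=\min_{i:\ \theta_i>\pi/4}\frac{\operatorname{dist}(\bar y^i,\partial\mathcal L_{\theta_i}^*)}{|\cos2\theta_i|},\qquad
\alpha_2=\begin{cases}\infty,&q=1,\\[1mm] \displaystyle\min_{i:\ \theta_i<\pi/4}\frac{\operatorname{dist}(\bar x^i,\partial\mathcal L_{\theta_i})}{\cos2\theta_i},&q\ge2.\end{cases}$$

*Consequently, a penalized residual, and in particular $\|\phi_p\|$ for any $p>0$, is level-bounded if and only if either $q=1$ and $\theta_1\le\pi/4$, or $q\ge2$ and all $\theta_i=\pi/4$.*

*Proof* First let $q=1$ and write $\theta=\theta_1$. The nonzero proper faces of $\mathcal L_\theta^*$ are rays, so $\alpha_2=\infty$. If $\theta\le\pi/4$, then $\mathcal L_\theta$ is subdual and $\alpha_1=\infty$.

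Let $\theta>\pi/4$. We have $\bar y+u\notin\operatorname{int}\mathcal L_\theta^*$ if and only if $\langle a_\omega,\bar y+u\rangle\le0$ for some unit vector $\omega$. For fixed $\omega$, inequality (5) and its equality case show that the shortest such $u\in\mathcal L_\theta$ has norm $\langle a_\omega,\bar y\rangle/|\cos2\theta|$. Since $\min_\omega\langle a_\omega,\bar y\rangle=\operatorname{dist}(\bar y,\partial\mathcal L_\theta^*)$, the formula for $\alpha_1$ follows.

Now let $q\ge2$. A vector is outside $\operatorname{int}\mathcal K^*$ if and only if one of its blocks is outside the corresponding interior. This gives the formula for $\alpha_1$.

If $b,v$ are as in the definition of $\alpha_2$, then $b^i\ne0$ and $\langle b^i,\bar x^i+v^i\rangle\le0$ for some $i$. Hence $\bar x^i+v^i\notin\operatorname{int}\mathcal L_{\theta_i}$. Conversely, every $v^i\in\mathcal L^*_{\theta_i}$ with this property admits such a $b^i$. We may extend $b^i$ and $v^i$ by zero and take $a$ supported in another block. Therefore

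$$\alpha_2=\min_i\ \inf\{\|v^i\|\mid v^i\in\mathcal L_{\theta_i}^*,\ \bar x^i+v^i\notin\operatorname{int}\mathcal L_{\theta_i}\}.$$

The inner infimum is the quantity $\alpha_1$ already computed, now for the cone $\mathcal L_{\pi/2-\theta_i}$ and the point $\bar x^i$. The last assertion follows from Theorem 4.1 and Proposition 3.1. □

For a single cone with $\theta>\pi/4$, the level $\alpha$ is thus safe for all monotone $F$ with $F(\bar x)=\bar y$ if and only if

$$\alpha<\frac{\bar y_1\cos\theta-\|\bar y_2\|\sin\theta}{|\cos2\theta|}.$$

Increasing $p$ has no effect on this threshold. For the remaining angles, we determine the rate of growth.

**Theorem 4.4** *Let $\Psi$ be a penalized residual for $\mathcal L_\theta$, where $\theta\le\pi/4$, and let $F$ be monotone with a strictly feasible point. Then there is $C>0$, depending on $F$ and $\Psi$, such that for all $x$,*

$$\|x\|\le C\big(1+\Psi(x,F(x))\big)^{\nu},\qquad \nu=\begin{cases}1,&\theta<\pi/4,\\2,&\theta=\pi/4.\end{cases}$$

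*In both cases, there is such an $F$ for which no smaller exponent is valid.*

*Proof* Let $\bar x$ be strictly feasible. Put $\bar y=F(\bar x)$, $\delta=\operatorname{dist}(\bar y,\partial\mathcal L_\theta^*)$, $y=F(x)$ and $\psi=\Psi(x,y)$. Since $\|x\|\le\|x_+\|+\psi$, it suffices to bound $\|x_+\|$. From (7), (P2) and $\langle y^+,\bar x\rangle\ge0$, we get

$$\delta\|x_+\|\le\langle\bar x,\bar y\rangle+(c+\|\bar x\|+\|\bar y\|)\psi+R, \tag{8}$$

where $R=\langle x_-,y^-\rangle-\langle x_+,y^-\rangle-\langle x_-,y^+\rangle$.

*Case 1: $\theta<\pi/4$.* If $\|x_+\|\cos2\theta\le\psi$, the bound is immediate. Otherwise $\|x_-\|<\|x_+\|\cos2\theta$, and (5) gives $\langle x_+,y^-\rangle\ge\langle x_-,y^-\rangle$. If $x_-\ne0$, then (4) and $\langle e,y^+\rangle\ge0$ give

$$-\langle x_-,y^+\rangle\le\cot\theta\,\frac{\|x_-\|}{\|x_+\|}\,\langle x_+,y^+\rangle\le c\,\psi\cot\theta .$$

Thus $R\le c\,\psi\cot\theta$, and this also holds if $x_-=0$. Now (8) proves the bound.

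For sharpness, take $F\equiv e$. Lemma 3.1(b) with $a=0$ gives $\Psi(-te,e)\le t$ for all $t\ge0$.

*Case 2: $\theta=\pi/4$.* The cone is self-dual, so $R\le\langle x_-,y^-\rangle\le\psi^2$, and (8) proves the bound.

For sharpness, fix the orthonormal pair $a=a_\omega$, $b=b_\omega$, and put $\xi=\langle a,x\rangle$ and $\eta=\langle b,x\rangle$. Let $F$ be the gradient of $\eta^2+\ln\cosh(\xi-\eta^2)$, that is,

$$F(x)=\sigma a+2\eta(1-\sigma)b,\qquad\sigma=\tanh(\xi-\eta^2).$$

For every $h\in\mathbb R^n$,

$$\langle h,F'(x)h\rangle=(1-\sigma^2)\langle a-2\eta b,h\rangle^2+2(1-\sigma)\langle b,h\rangle^2\ge0 .$$

Hence $F$ is monotone. The point $2a+b$ is strictly feasible. At $x=t^2a-tb$ with $t>0$, we have $F(x)=-2tb$, $F(x)^+=0$ and $x-F(x)\in\mathcal L_{\pi/4}$. By (P1), $\Psi(x,F(x))\le2t$, whereas $\|x\|\ge t^2$. □

### 4.3 Error bounds

The error bounds in [10, Theorems 4.6 and 4.9], like those of Luo–Tseng type in [8,14], need no Lipschitz constant for $F$. We ask when a penalized residual has this feature, even in the following weak form.

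**Definition 4.2** A function $\Psi$ has a *uniform error bound* if the following holds. For each $\rho>0$ and each complementary pair $(x^*,y^*)$, there is a nondecreasing $\mu:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\mu(t)=0$ such that

$$\|x-x^*\|\le\mu\big(\Psi(x,F(x))\big)$$

for all $x$ and all strongly monotone $F$ with modulus $\rho$ and $F(x^*)=y^*$.

Part (a) of the next theorem adapts the usual computation for error bounds of Luo–Tseng type. Parts (b) and (c) describe what happens without its hypothesis.

**Theorem 4.5** *Let $\mathcal K$ be a proper cone.*

(a) *Suppose that $\mathcal K^*$ is subdual and $\Psi$ satisfies* (P2). *If $F$ is strongly monotone with modulus $\rho$ and $x^*$ solves* (1), *then for all $x$, with $\psi=\Psi(x,F(x))$,*

$$\|x-x^*\|\le\frac{\psi}{\rho}+\sqrt{\frac{(c+\|F(x^*)\|)\,\psi}{\rho}} .$$

(b) *Suppose that $\mathcal K^*$ is not subdual and $\Psi$ satisfies* (P1). *Then there is a unit vector $x^*\in\mathcal K$ with the following property. For every $\varepsilon>0$, there are a point $x$ and an affine $F$, strongly monotone with modulus $1$, such that*

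$$F(x^*)=0,\qquad\Psi(x,F(x))\le\varepsilon,\qquad\|x-x^*\|\ge1 .$$

(c) *Suppose that some proper face of $\mathcal K^*$ is not subdual and $\Psi$ satisfies* (P1). *Then, for every real sequence $\{N_k\}_{k\ge1}$, there are points $x^k$ and a single $C^\infty$ mapping $F$, strongly monotone with modulus $1$, such that*

$$F(0)=0,\qquad\Psi(x^k,F(x^k))\le k,\qquad\|x^k\|\ge N_k .$$

*Proof* (a) Put $y=F(x)$ and $y^*=F(x^*)$. Subduality of $\mathcal K^*$ gives $\langle x_-,y^+\rangle\ge0$. Hence

$$\begin{aligned}\rho\|x-x^*\|^2&\le\langle x,y^+\rangle-\langle x^*,y^+\rangle-\langle x-x^*,y^-\rangle-\langle x,y^*\rangle\\
&\le\langle x_+,y^+\rangle+\|x-x^*\|\,\|y^-\|+\langle x_-,y^*\rangle\\
&\le\psi\|x-x^*\|+(c+\|y^*\|)\psi .\end{aligned}$$

Solving this quadratic inequality gives the bound.

(b) The cone $\mathcal K^*$ is generated by its extreme rays, so two of them have unit generators $b,v$ with $\langle b,v\rangle<0$. In particular $n\ge2$, and $b$ lies on the boundary of $\mathcal K^*$. Choose a unit vector $x^*\in\mathcal K\cap b^\perp$.

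Put $x=-\varepsilon v$ and $w=x-x^*$. Then $\langle b,w\rangle>0$, and $\|w\|\ge1$ because $\langle v,x^*\rangle\ge0$. Define

$$F(z)=\Big(I+\frac{bw^T-wb^T}{\langle b,w\rangle}\Big)(z-x^*).$$

This mapping is strongly monotone with modulus $1$. It satisfies $F(x^*)=0$ and $F(x)=\|w\|^2b/\langle b,w\rangle$. Lemma 3.1(b) with $a=0$ gives $\Psi(x,F(x))\le\varepsilon$.

(c) Choose a unit vector $a\in\mathcal K$ and $b,v\in\mathcal K^*\cap a^\perp$ with $\|v\|=1$ and $\langle b,v\rangle=-1$. Choose a $C^\infty$ function $s:\mathbb R\to[0,\infty)$ with $s(0)=0$ and $s(k)\ge N_k$ for $k\ge1$. Put

$$\gamma(\tau)=s(\tau)a-\tau v,\qquad m(\tau)=\int_0^\tau\|\gamma'(t)\|^2\,dt,$$

and define

$$F(z)=2\big(z-\gamma(\tau)\big)+m(\tau)\,b,\qquad\text{where }\tau=\langle b,z\rangle .$$

Then $F(0)=0$, and for every $h\in\mathbb R^n$,

$$\langle h,F'(z)h\rangle=\|h\|^2+\|h-\langle b,h\rangle\gamma'(\tau)\|^2\ge\|h\|^2 .$$

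Since $\langle b,\gamma(\tau)\rangle=\tau$, the point $x^k=\gamma(k)$ satisfies $F(x^k)=m(k)b$, with $m(k)\ge0$. Lemma 3.1(b) gives $\Psi(x^k,F(x^k))\le k$, while $\|x^k\|\ge s(k)\ge N_k$. □

Thus a penalized residual has a uniform error bound if and only if $\mathcal K^*$ is subdual. For a product of circular cones, this means that all $\theta_i\ge\pi/4$. If there are at least two factors and some $\theta_i<\pi/4$, part (c) with $N_k=2^k$ rules out every global Hölder error bound, even with constants depending on $F$.

**Corollary 4.1** *A penalized residual for a proper cone $\mathcal K$ is level-bounded and has a uniform error bound if and only if $\mathcal K=\mathcal K^*$.*

*Proof* By Theorems 4.2(b) and 4.5(b), the two properties imply $\mathcal K\subseteq\mathcal K^*$ and $\mathcal K^*\subseteq\mathcal K$, respectively. Conversely, a self-dual cone satisfies the hypotheses of Theorems 4.2(a) and 4.5(a). □

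### 4.4 The effect of scaling

For an invertible matrix $A$, problem (1) is equivalent to the problem with cone $A\mathcal K$ and mapping $z\mapsto A^{-T}F(A^{-1}z)$. The new dual cone is $A^{-T}\mathcal K^*$, and monotonicity and strict feasibility are preserved. Every product of circular cones becomes self-dual in this way [15]. We now ask whether every proper cone can at least be made admissible.

**Lemma 4.2** *Let $\mathcal K=\mathcal K_1\times\mathcal K_2\subseteq\mathbb R^n$, where $n\ge3$ and both factors are proper cones of positive dimension. For an invertible $A$, the cone $A\mathcal K$ is admissible if and only if it is self-dual.*

*Proof* Each extreme ray of $\mathcal K^*$ lies in one of the two factors. Two extreme rays from the same factor lie in a common proper face, namely that factor. Two extreme rays from different factors generate a two-dimensional face, which is proper because $n\ge3$.

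Hence any two extreme rays of $(A\mathcal K)^*$ also lie in a common proper face. If $A\mathcal K$ is admissible, their generators have a nonnegative inner product, so $(A\mathcal K)^*$ is subdual. Since $A\mathcal K$ is subdual as well, it is self-dual. The converse is clear. □

Part (a) below uses the classical choice of a basis of maximal determinant, as in Auerbach's lemma. Part (b) builds on the known fact that the cone over a square is not self-dual for any inner product [1]; see also [5].

**Theorem 4.6**

(a) *If $n\le3$, every proper cone in $\mathbb R^n$ has an admissible image under some invertible matrix.*

(b) *For every $n\ge4$, there is a polyhedral proper cone $\mathcal K\subseteq\mathbb R^n$ with no such image. Consequently, for every invertible $A$, no function satisfying* (P1) *for $A\mathcal K$ is level-bounded.*

*Proof* (a) For $n\le2$, every proper cone is a linear image of the nonnegative orthant. Let $n=3$, and let $D$ be a compact planar base of $\mathcal K^*$.

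Choose three points of $D$ whose determinant has maximal absolute value. This function is convex in each argument, so we may replace the points one at a time by extreme points of $D$. After scaling, we may assume that they are the coordinate vectors $e_1,e_2,e_3$. Maximality and Cramer's rule give

$$y_1+y_2+y_3=1,\qquad|y_i|\le1\quad(i=1,2,3)\qquad\text{for all }y\in D. \tag{9}$$

Since $\mathcal K^*\supseteq\mathbb R^3_+$, we have $\mathcal K\subseteq\mathbb R^3_+$, and so $\mathcal K$ is subdual.

Let $a\in\mathcal K\setminus\{0\}$ with $D\cap a^\perp\ne\emptyset$, and order the coordinates so that $0\le a_1\le a_2\le a_3$. By (9), every $y\in D\cap a^\perp$ satisfies

$$0=\langle a,y\rangle=a_1+(a_2-a_1)(1-y_1)+(a_3-a_2)y_3,$$

where the first two terms on the right are nonnegative.

If $a_3>a_2$, it follows that $y_3\le0$ on $D\cap a^\perp$. If $a_3=a_2$, it follows that $a_1=0$ and $y_1=1$, so every point of $D\cap a^\perp$ has the form $(1,s,-s)$. As $e_1$ is an extreme point of $D$, the parameter $s$ cannot take both signs. Exchanging the last two coordinates if necessary, we again have $y_3\le0$ on $D\cap a^\perp$.

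In both cases, (9) gives $y_1=1-y_2-y_3\ge0$, and likewise $y_2\ge0$. The face $\mathcal K^*\cap a^\perp$ therefore lies in a single orthant and is subdual. Thus the scaled cone is admissible.

(b) Let $\mathcal C=\{(t,s_1,s_2)\mid0\le s_1\le t,\ 0\le s_2\le t\}$ and $\mathcal K=\mathcal C\times\mathbb R_+^{n-3}$. The extreme rays of $\mathcal C$ and $\mathcal C^*$ are generated by

$$\begin{array}{llll}a^1=(1,0,0),&a^2=(1,1,0),&a^3=(1,1,1),&a^4=(1,0,1),\\ b^1=(0,1,0),&b^2=(0,0,1),&b^3=(1,-1,0),&b^4=(1,0,-1),\end{array}$$

which we extend by zeros to $\mathbb R^n$. Each $b^j$ has inner product $1$ with two of the $a^i$, and inner product $0$ with the other two. The extreme rays of $\mathcal K^*$ are generated by $b^1,\dots,b^4,e_4,\dots,e_n$. Up to a factor, the only linear relation among these $n+1$ vectors is $b^1+b^3=b^2+b^4$.

Suppose that $A\mathcal K$ is admissible. By Lemma 4.2, the positive definite matrix $Q=A^TA$ maps $\mathcal K$ onto $\mathcal K^*$. It therefore maps distinct extreme rays to distinct extreme rays. Apply $Q$ to the relation $a^1+a^3=a^2+a^4$ and compare with the relation above. This gives $Qa^i=\lambda b^{\pi(i)}$ for a permutation $\pi$ and a single number $\lambda>0$.

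Positive definiteness now forces $\langle a^i,Qa^i\rangle=\lambda$ for every $i$. There is also an index $j\ne1$ with $\langle a^j,Qa^1\rangle=\lambda$. Then $\langle a^1-a^j,Q(a^1-a^j)\rangle=0$, a contradiction. The last assertion follows from Theorem 4.2(b). □

## 5 Conclusion and future direction

We have determined the proper cones on which a penalized residual has bounded level sets for all monotone, strictly feasible problems, and we have computed the critical level on all other proper cones. For the function of [10], the exact range is $\theta\le\pi/4$ on one circular cone, and only the second-order case remains on a product. If a uniform error bound is also required, the cone must be self-dual. Within this class of merit functions, the scaling to second-order cones is therefore more than a convenience.

Three questions remain open. We have not decided the behavior at the single level $\alpha=\alpha_2$ when $\alpha_2<\alpha_1$. The sharp growth rates in Theorem 4.4 are proved only for a single circular cone, and it would be useful to know them for all admissible cones. Finally, Lemma 4.2 identifies the reducible cones that can be made admissible by scaling, but we know no intrinsic description for irreducible cones of dimension at least four.
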